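\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Down}{\mathrm{Down}}
\newcommand{\cG}{\mathcal{G}}

\title{Communication Lower Bounds Almost Linear in the Degree\\ for MIS, Matching, and BFS on Low-Degree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much the nodes of an $n$-node graph of maximum degree $\Delta$ must communicate to compute a \emph{maximal independent set} (MIS), a \emph{maximal matching}, or a \emph{BFS tree}, if every node knows the identifiers of its neighbors and may contact any other node.
When Augustine et al.\ introduced the \emph{Node-Capacitated Clique}, they suspected that MIS requires one bit of communication per edge.
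Since both endpoints of an edge know it, such statements are hard to prove, and the analogous statement is false for spanning trees and for maximal matching in nearly regular graphs.

We show that on low-degree graphs the suspicion is correct up to a lower-order factor, for all three problems and for arbitrary randomized algorithms.
If $\Delta=n^{\varepsilon}$ for a constant $0<\varepsilon<1$, each problem requires $\Omega(\Delta^{1-\varepsilon})$ rounds in the Node-Capacitated Clique.
If $\Delta$ is superpolylogarithmic and $n^{o(1)}$, each requires $\Delta^{1-o(1)}$ rounds; for maximal matching, this holds even if all degrees lie between $0.99\Delta$ and $\Delta$.

Our proof bounds the total communication.
In the same two ranges of $\Delta$, it shows that every algorithm with polynomially many rounds in the $\mathrm{KT}_1$ CONGEST model or the Congested Clique sends $\Omega(n\Delta^{1-\varepsilon})$ and $n\Delta^{1-o(1)}$ messages, respectively.
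The algorithm need not be comparison-based.
\end{abstract}

\section{Introduction}

The textbook distributed algorithms for maximal independent set, maximal matching, and breadth-first search all let a node inform its neighbors whenever its state changes.
In doing so, they send at least one message per edge.
This is harmless if every edge has its own bandwidth, but it dominates the running time if bandwidth is a resource of the nodes.
The \emph{Node-Capacitated Clique} of Augustine et al.~\cite{AGG19} models the latter situation.
Its authors solved the three problems in time linear in the arboricity $a$, up to logarithmic factors and, for BFS, the diameter.
They asked whether the arboricity or the average degree is a lower bound.
For MIS, they suggested that one bit has to be communicated about every edge, and noted that a proof seemed to be beyond the available techniques.

The same question arises for the message complexity of algorithms whose nodes know the identifiers of their neighbors, which is called the $\mathrm{KT}_1$ assumption.
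Here, Pai et al.~\cite{PPPR21} asked whether symmetry can be broken with fewer messages than there are edges.
For BFS trees, even $\widetilde O(n)$ messages in polynomially many rounds were left open in~\cite{DPRS24}.

The obstacle in both settings is that every edge is known to \emph{two} nodes.
Algorithms can use this redundancy to make irrelevant edges cancel out.
In this way, a minimum spanning tree can be computed with $\widetilde O(n)$ messages~\cite{KKT15}, or in polylogarithmic time in the Node-Capacitated Clique~\cite{AGG19}.
Moreover, Latypov, Lenzen, and Uitto~\cite{LLU26} recently showed that a maximal matching of a nearly regular graph of degree $\Delta$ can be found in $\widetilde O(\sqrt\Delta)$ rounds.
One might therefore hope for a polynomial saving in $\Delta$ on all graphs.

We show that there is no such saving.
For no constant $\varepsilon>0$ can any of the three problems be solved on all graphs in $\widetilde O(\Delta^{1-\varepsilon})$ rounds of the Node-Capacitated Clique, or with $\widetilde O(n\Delta^{1-\varepsilon})$ messages of $O(\log n)$ bits in polynomially many rounds.

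\subsection{Model and Problem Statement}

The input is an undirected graph $G$ on $n$ nodes with identifiers $[n]=\{1,\dots,n\}$.
Each node knows $n$, its own identifier, and the set of identifiers of its neighbors.
The nodes have shared randomness and unlimited local computation.
They proceed in synchronous rounds, in which any node may send messages to any other nodes, and every node eventually stops with an output.
We allow the network to drop messages, according to a fixed rule that depends only on the messages sent in the current round.

The \emph{history} of a node lists its output and all messages it sends or receives, each with its content, its round, and the identifier of the other party.
We fix a prefix-free encoding of histories by nonempty bit strings.
The \emph{cost} of an execution is the total length of all histories.
In particular, it is at least $n$.
We are interested in two special cases.
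\begin{itemize}
\item In the $\mathrm{KT}_1$ CONGEST model and the Congested Clique, messages have $O(\log n)$ bits.
An execution with $M$ messages and $n^{O(1)}$ rounds has cost $O((M+n)\log n)$.
\item In the Node-Capacitated Clique, a node moreover sends and receives only $O(\log n)$ messages per round.
An execution with $1\le T\le n^{O(1)}$ rounds has cost $O(nT\log^2 n)$.
\end{itemize}
A message lower bound needs some limit on the number of rounds, since with exponentially many rounds any graph problem can be solved with $\widetilde O(n)$ messages (see~\cite{Rob21}).

For \emph{MIS}, each node outputs whether it belongs to the set.
For \emph{maximal matching}, each edge of the matching is output by at least one of its endpoints.
For \emph{BFS}, the identifier of a source is known to all nodes, and every other node outputs its parent in a BFS tree.
An algorithm \emph{solves} a problem on a class of graphs if it is correct with probability at least $2/3$ on every graph of the class.

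\subsection{Related Work}

In the Node-Capacitated Clique, MIS and maximal matching can be solved in $O((a+\log n)\log n)$ rounds, where $a\le\Delta$.
The same holds for BFS if the diameter is $O(\log n)$~\cite{AGG19}.
If all degrees lie in $[\Delta-s,\Delta]$, the matching algorithm of~\cite{LLU26} takes $\widetilde O(s+\sqrt\Delta)$ rounds.
Polynomial lower bounds in this model are known for spanners~\cite{Rob21} and triangle listing~\cite{SW25}.

Under the $\mathrm{KT}_1$ assumption, one message per edge is necessary for \emph{comparison-based} algorithms, both for broadcast~\cite{AGPV90} and for MIS and coloring~\cite{PPPR21}.
For general algorithms, these bounds fail for broadcast~\cite{KKT15} and for coloring~\cite{PPPR21}.
Lower bounds for general algorithms are known for spanners~\cite{Rob21} and for waking up a network~\cite{RT24}.
We are not aware of an earlier bound close to the number of edges for general randomized algorithms for any of our three problems.

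Shared edges have also been studied in the blackboard model, in which all nodes see all messages.
Assadi, Kol, and Oshman~\cite{AKO20} proved that one-round protocols for MIS and maximal matching need messages of $n^{1/2-o(1)}$ bits, and Assadi, Kol, and Zhang~\cite{AKZ22} gave trade-offs for more rounds.
With $O(\log n)$ rounds, however, polylogarithmically many bits per node suffice on a blackboard.

We use several ideas from earlier work.
Hiding important edges among noise edges that lead to few nodes appears in the matching lower bound of Huang et al.~\cite{HRVZ15}, where edges are not shared.
The observation that few well-informed nodes cannot say much is central to~\cite{AKO20}.
Our argument is a corruption bound in the spirit of Razborov's proof for set disjointness~\cite{Raz92}.
It uses the belief propagation recursion on trees~\cite{MM09}, auxiliary variables as in the Edwards--Sokal coupling~\cite{ES88}, and an average over prefixes as in correlation rounding~\cite{RT12}.

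\subsection{Our Contribution}

Our main result is the following bound on the total communication.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all integers $L\ge1$, $\Delta\ge2$, and $n\ge C\Delta^L$.
Every algorithm that solves BFS, MIS, or maximal matching on connected $n$-node graphs of maximum degree at most $\Delta$ has expected cost at least
\[
  C^{-L}\, n\,\Delta^{1-\frac{1}{L+1}}
\]
on some such graph.
For maximal matching and any $\delta\in[1/\Delta,1]$, the bound holds with an additional factor $\delta^7$ on connected graphs with all degrees in $[(1-\delta)\Delta,\Delta]$.
\end{theorem}

\begin{corollary}\label{cor:main}
Consider BFS, MIS, or maximal matching on connected graphs of maximum degree at most $\Delta$.
Let $T$ be the number of rounds of an algorithm in the Node-Capacitated Clique.
Let $M$ be the worst-case expected number of messages of an algorithm with $n^{O(1)}$ rounds in the $\mathrm{KT}_1$ CONGEST model or the Congested Clique.
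\begin{enumerate}
\item[(a)] If $\Delta=\lfloor n^\varepsilon\rfloor$ for a constant $0<\varepsilon<1$, then $T=\Omega(\Delta^{1-\varepsilon})$ and $M=\Omega(n\Delta^{1-\varepsilon})$.
\item[(b)] If $\Delta=n^{o(1)}$ and $\Delta=(\log n)^{\omega(1)}$, then $T\ge\Delta^{1-o(1)}$ and $M\ge n\Delta^{1-o(1)}$.
For maximal matching, this holds even if all degrees lie in $[(1-\delta)\Delta,\Delta]$ for a constant $0<\delta\le1$.
\end{enumerate}
\end{corollary}

\begin{table}[t]
\centering
\begin{tabular}{@{}lcccc@{}}
\toprule
Problem & Rounds~\cite{AGG19} & Rounds (new) & Messages (new) & Section\\
\midrule
BFS Tree, diameter $O(\log n)$ & $O(\Delta\log n)$ & $\Omega(\Delta^{1-\varepsilon})$ & $\Omega(n\Delta^{1-\varepsilon})$ & \ref{sec:bfs}\\
Maximal Independent Set & $O(\Delta\log n)$ & $\Omega(\Delta^{1-\varepsilon})$ & $\Omega(n\Delta^{1-\varepsilon})$ & \ref{sec:mis}\\
Maximal Matching & $O(\Delta\log n)$ & $\Omega(\Delta^{1-\varepsilon})$ & $\Omega(n\Delta^{1-\varepsilon})$ & \ref{sec:matching}\\
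\bottomrule
\end{tabular}
\caption{The bounds for $\Delta=n^\varepsilon$ with constant $0<\varepsilon<1$. Rounds refer to the Node-Capacitated Clique. The message bounds assume polynomially many rounds.}
\label{tab:results}
\end{table}

Table~\ref{tab:results} compares these bounds with the known algorithms.
The arboricity and the average degree are at most $\Delta$, so the exponent $1$ of the arboricity in the running times of~\cite{AGG19} cannot be lowered either.
As we bound the total cost, this remains true if the nodes may pool their capacities.

Our bound is close to linear in $\Delta$ only if $\log\Delta/\log n$ is small.
For $\Delta=\Theta(n)$ it gives cost $\Omega(n^{3/2})$.
Even for small $\Delta$, the best choice of $L$ loses a factor $2^{O(\sqrt{\log\Delta})}$, so we do not obtain a constant number of bits per edge.

The main new ingredient is a way to deal with many nodes that together know almost the whole input.
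Earlier arguments that discount the endpoints of the noise edges need these endpoints to be few, and hence to have high degree.
We instead hide the noise edges among further noise edges, and repeat this along the levels of a butterfly network.
Then only a tiny part of the last level has to be discounted, although all nodes have degree at most $\Delta$.

\section{Preliminaries}

We first collect some facts from information theory, and then state the only property of algorithms that we need.

\subsection{Basic Definitions and Notation}

We write $r_+=\max\{r,0\}$, and $x\oplus e$ for the bit vector $x$ with coordinate $e$ flipped.
The divergence of two distributions is $\KL(P\|Q)=\E_P\ln(P/Q)$.
We freely use its chain rule, its convexity, and the data processing inequality, as well as the following standard facts (see, e.g.,~\cite{CT06}).

\begin{lemma}\label{lem:info}
Let $P$ and $Q$ be distributions on a finite set.
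\begin{enumerate}
\item[(a)] For $\psi$ with values in $[0,1]$, we have $\E_Q\psi\le2(\E_P\psi+\KL(P\|Q))$.
\item[(b)] For every event $A$ with $0<Q(A)<1$, we have $P(A)\le(\KL(P\|Q)+1)/\ln(1/Q(A))$.
\item[(c)] The divergence of a bit with mean $\theta$ from a uniform bit lies between $2(\theta-\frac12)^2$ and $4(\theta-\frac12)^2$.
\item[(d)] Suppose $Q$ is a product distribution, and every coordinate belongs to at most two of the sets $S_1,S_2,\dots$. Then the marginals satisfy $\sum_j\KL(P_{S_j}\|Q_{S_j})\le2\,\KL(P\|Q)$.
\item[(e)] If $h$ is a jointly distributed word of a prefix-free code, then $\E\,\KL(P(\cdot\mid h)\|Q)\le\KL(P\|Q)+\E|h|$.
\end{enumerate}
\end{lemma}

Part (a) follows from the variational inequality $\KL(P\|Q)\ge-\E_P\psi-\ln\E_Q\exp(-\psi)$ and from $\exp(-\psi)\le1-\psi/2$.
Part (d) is Shearer's inequality.
In part (e), the increase is a mutual information, and thus at most the entropy of $h$.

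\subsection{Transcripts}

Fix a deterministic algorithm.
A \emph{transcript} $\pi$ is the tuple of all histories in an execution on some input graph.
Let $G$ be any graph, not necessarily that input.
We call $\pi$ \emph{consistent with $G$ at node $v$} if $v$, when given its neighbors in $G$ and the incoming messages listed in its history, sends exactly the listed outgoing messages and produces the listed output.
This depends only on the identifier of $v$, its history, and the identifiers of its neighbors.

\begin{lemma}\label{lem:count}
Let $G$ be a graph, $U$ a set of nodes, and $\kappa\ge0$.
At most $2^\kappa$ transcripts are consistent with $G$ at all nodes outside $U$ and have histories of total length at most $\kappa$ on $U$.
\end{lemma}

\begin{proof}
Suppose that two such transcripts agree on $U$.
If they list the same sent messages before round $r$, then the same messages are delivered up to the beginning of round $r$.
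By consistency, the nodes outside $U$ then send the same messages in round $r$, and the nodes of $U$ do so by assumption.
By induction all messages agree, and hence so do all outputs.
A transcript is thus determined by its histories on $U$, and Kraft's inequality yields the claim.
\end{proof}

\section{The View of a Single Node}\label{sec:local}

We begin with a lemma about one node.
The node has $D$ potential neighbors, which we number by \emph{ports}.
It does not know this numbering, and sees its neighbors only by their \emph{names}.
Its history restricts its neighborhood to some set $R$.
We show that a change at a typical port can be compensated within $R$ by resampling some of the first $d$ ports.

\paragraph{Setting.}
Let $d\ge2$ and $8d\le q\le D$.
We consider triples $(y,\tau,s)$, where $y\in\{0,1\}^D$ assigns a bit to each port, the permutation $\tau$ of $[D]$ assigns a name to each port, and $s\in\{0,1\}^d$ \emph{flags} some of the first $d$ ports.
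Define $x\in\{0,1\}^D$ by $x_{\tau(j)}=y_j$, and let
\[
  F_j=\{\tau(i)\mid i<j,\ s_i=1\}\qquad(1\le j\le d+1).
\]
Under the \emph{reference distribution} $Q$, the variables $y_1,\dots,y_D,\tau,s$ are independent, and $y_1,\dots,y_q,\tau,s$ are uniform.
The remaining bits of $y$ may have any means.

Fix $R\subseteq\{0,1\}^D$.
For $F\subseteq[D]$, let $R[x,F]$ be the set of elements of $R$ that agree with $x$ outside $F$.
For $x\in R$ and $e\notin F$, define
\[
  r(x,F,e)=\frac{|R[x\oplus e,F]|}{|R[x,F]|}
  \qquad\text{and}\qquad
  \varphi(x,F,e)=\bigl(1-r(x,F,e)\bigr)_+^2 .
\]
Thus $\varphi\in[0,1]$ is small if flipping $e$ leaves almost as many completions on $F$ as before.

\begin{lemma}\label{lem:local}
Let $P$ be a distribution of $(y,\tau,s)$ such that, given $\tau$, $s$, and the bits of $x$ outside $F_{d+1}$, the vector $x$ is uniform in $R[x,F_{d+1}]$.
Then
\[
  \frac1d\sum_{j=1}^d\E_P\Bigl[\frac1D\sum_{i=j}^D\varphi(x,F_j,\tau(i))\Bigr]
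  \le\frac{300\,(\KL(P\|Q)+1)}{d}.
\]
\end{lemma}

\begin{proof}
Let $K=\KL(P\|Q)$, which we may assume to be finite, and let $\psi_j=s_j\,\varphi(x,F_j,\tau(j))$.

We first bound the contribution of the flagged ports.
Condition on $\tau$, $s$, and the bits of $x$ outside $F_{d+1}$.
Reveal the bits of the flagged ports $j$ in decreasing order of $j$.
Under $Q$, each of them is uniform.
Under $P$, the vector $x$ is uniform in $R[x,F_j\cup\{\tau(j)\}]$ just before port $j$ is revealed.
The value that appears therefore has conditional probability $1/(1+r)$, where $r=r(x,F_j,\tau(j))$.
By Lemma~\ref{lem:info}(c), the conditional divergence of this step is at least
\[
  \frac{(1-r)^2}{2(1+r)^2}\ge\frac{(1-r)_+^2}{8}.
\]
The chain rule gives
\begin{equation}\label{eq:flagged}
  \sum_{j=1}^d\E_P\psi_j\le8K .
\end{equation}

Next, we pass from flagged ports to arbitrary ones.
Let $\nu=y_1+\dots+y_q$, and call $\nu$ \emph{balanced} if $q/4\le\nu\le3q/4$.
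Let $Y_j=(x,\nu,(\tau(i),s_i)_{i<j})$.
Let $K_j$ be the divergence between the conditional distributions of $(\tau(j),s_j)$ given $Y_j$ under $P$ and under $Q$.
By the chain rule, $\sum_j\E_PK_j\le K$.

Fix a value of $Y_j$ in the support of $P$ with balanced $\nu$, and a name $e\notin\{\tau(1),\dots,\tau(j-1)\}$.
Under $Q(\cdot\mid Y_j)$, the ports $j,\dots,q$ are exchangeable, and at least $q/4-d\ge q/8$ of them carry the bit $x_e$.
So $y_j=x_e$ holds with probability at least $1/8$.
Given this event, $\tau(j)$ is uniform among the unused names that carry the bit $x_e$, since permuting these names preserves both $Q$ and the conditioning.
The flag $s_j$ is independent of all this.
Hence $Q(\tau(j)=e,\ s_j=1\mid Y_j)\ge1/(16D)$, and Lemma~\ref{lem:info}(a) yields
\[
  \frac1D\sum_{i=j}^D\varphi(x,F_j,\tau(i))
  \le16\,\E_Q[\psi_j\mid Y_j]
  \le32\bigl(\E_P[\psi_j\mid Y_j]+K_j\bigr).
\]
Here, the left side is a sum over the unused names, and thus a function of $Y_j$.
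By~\eqref{eq:flagged}, the outcomes with balanced $\nu$ contribute at most $288K/d$ to the expression in the lemma.

Finally, by Hoeffding's inequality, $\nu$ is unbalanced under $Q$ with probability at most $2\exp(-q/8)\le\exp(-q/16)$.
By Lemma~\ref{lem:info}(b), this event has probability at most $16(K+1)/q\le2(K+1)/d$ under $P$.
Since $\varphi\le1$, the lemma follows.
\end{proof}

\section{A Lower Bound for Certifying Non-Edges}\label{sec:core}

A solution to any of our three problems shows that certain pairs of nodes are \emph{not} adjacent.
In this section, we construct a random graph in which it is expensive to name many non-adjacent pairs from a prescribed set.

\subsection{Certification Problem}

Let $q\ge2$, $L\ge1$, and $\lambda\ge1$ be integers, let $N$ be a positive multiple of $q^L$, and let $0<\alpha\le1$.
An \emph{address} is a tuple $(z_0,z_1,\dots,z_L)\in[N/q^L]\times[q]^L$.
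The \emph{butterfly nodes} are partitioned into \emph{levels} $V_0,\dots,V_L$.
Level $V_0$ has $\lambda$ nodes for each address, numbered $1,\dots,\lambda$.
Every other level has one node for each address.
We distinguish two kinds of \emph{random pairs}.
\begin{itemize}
\item A \emph{butterfly pair} consists of a node of $V_{i-1}$ and a node of $V_i$ whose addresses agree outside position $i$.
\item A \emph{probe pair} consists of two distinct nodes of $V_0$ that have the same number and whose addresses agree outside position $L$.
\end{itemize}
The probe pairs partition $V_0$ into cliques of size $q$, and there are $H=\lambda N(q-1)/2$ of them.

A \emph{frame} consists of the butterfly nodes, any number of \emph{auxiliary nodes} with fixed identifiers, and an arbitrary set of \emph{fixed edges}, none of which is a random pair.
The random input $G(\sigma,X)$ is obtained from a frame as follows.
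The remaining identifiers are assigned to the butterfly nodes by a uniformly random bijection $\sigma$.
Independently, each butterfly pair becomes an edge with probability $1/2$, and each probe pair with probability $p=\alpha/q$.
We denote the indicator vector of these edges by $X$ and its distribution by $\mu$.

An algorithm solves the \emph{Certification Problem} if there is a set $Z$ of probe pairs, determined by $\sigma$ and the outputs, such that with probability at least $3/5$
\begin{equation}\label{eq:cert}
  |Z|\ge\alpha H\quad\text{and no pair in $Z$ is an edge.}
\end{equation}
Probabilities and expected costs in this section refer to both the input and the random bits of the algorithm.

\begin{theorem}\label{thm:core}
For every frame, every algorithm that solves the Certification Problem has expected cost at least $10^{-9L}\,\alpha^2Nq^{L/(L+1)}$.
\end{theorem}

\paragraph{High-Level Description.}
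Take a cheap, successful execution, and try to insert a pair of $Z$ into the graph without changing the transcript.
The two endpoints may notice, for example because they have sent a hash value of their neighborhoods.
By Lemma~\ref{lem:local}, each of them can compensate by resampling some of $d$ pairs that lead to the next level.
The nodes at the other ends compensate in the same way, and so on.
In a butterfly, this repair spreads along a tree, so its branches do not interfere with each other.

We steer all repairs into the same $(d/q)^L$-fraction of the last level, and do not require consistency there.
By Lemma~\ref{lem:count}, a graph then has few transcripts.
On the other hand, we show that the insertion can be repeated $\Omega(\alpha^2N)$ times, and that each repetition doubles the total weight of the combinations of graph and transcript.
This is a contradiction.

\subsection{Details of the Construction}

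Let $B$ be the expected cost of the algorithm, and set
\[
  t=10B/N\ge10\qquad\text{and}\qquad d=\lfloor q^{L/(L+1)}/8\rfloor .
\]
If $d=0$, the theorem follows from $B\ge N$.
Otherwise $d\ge q^{L/(L+1)}/16$, and it suffices to derive a contradiction from the assumption
\begin{equation}\label{eq:assume}
  t\le10^{-6L}\alpha^2d .
\end{equation}
In particular, we have $d\ge2$ and $8d\le q$.

\paragraph{Choosing a Cone.}
For sets $S_1,\dots,S_L\subseteq[q]$ of size $d$, let $U_i$ be the set of nodes of $V_i$ whose address satisfies $z_j\in S_j$ for all $1\le j\le i$.
Thus $U_0=V_0$, and $|U_i|=(d/q)^iN$ for $i\ge1$.
Given $\sigma$ and a transcript $\pi$, we write $\pi_v$ for the history of the identifier $\sigma(v)$.
The \emph{load} of $\pi$ is
\[
  \sum_{i=0}^L\frac1{|U_i|}\sum_{v\in U_i}|\pi_v| .
\]
If the sets $S_j$ are chosen uniformly and independently of the execution, each node of $V_i$ lies in $U_i$ with probability $|U_i|/|V_i|$.
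The expected load is then at most $B/N$, so the load exceeds $t$ with probability at most $1/10$.
We can therefore fix the sets $S_j$ and the random bits of the algorithm such that, with probability at least $1/2$ over $(\sigma,X)$, the load is at most $t$ and~\eqref{eq:cert} holds.

Let $\kappa=t|U_L|$.
Since $d^{L+1}\le q^L$, assumption~\eqref{eq:assume} gives
\begin{equation}\label{eq:kappa}
  10\le\kappa\le tN/d\le10^{-6}\alpha^2N .
\end{equation}

\paragraph{Configurations.}
Fix $\sigma$.
A \emph{configuration} is a pair $(\pi,X)$, where $\pi$ is a transcript that has load at most $t$, satisfies $|Z|\ge\alpha H$, and is consistent with $G(\sigma,X)$ at all nodes outside $U_L$.
Its \emph{weight} is $\mu(X)$, and its \emph{errors} are the pairs $e\in Z$ with $X_e=1$.
Let $\omega_k$ be the total weight of the configurations with exactly $k$ errors.
By Lemma~\ref{lem:count}, each $X$ occurs in at most $2^\kappa$ configurations, so $\sum_k\omega_k\le2^\kappa$.

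Call $\sigma$ \emph{good} if $\omega_0\ge1/4$.
Every execution that has load at most $t$ and satisfies~\eqref{eq:cert} is a configuration without errors.
Hence at least a third of all $\sigma$ are good.
For a good $\sigma$, let $k(\sigma)$ be the smallest $k$ with $\omega_{k+1}<2\omega_k$.
Then
\begin{equation}\label{eq:k}
  \omega_{k(\sigma)}\ge2^{k(\sigma)}/4,\qquad\text{and therefore}\qquad k(\sigma)\le\kappa+2 .
\end{equation}

From now on, $(\sigma,\pi,X)$ is drawn from the following distribution $P$.
First, $\sigma$ is chosen uniformly among the good bijections.
Then, a configuration with exactly $k(\sigma)$ errors is chosen with probability proportional to its weight.
As $P(X\mid\sigma)\le2^{\kappa+2}\mu(X)$, we have
\begin{equation}\label{eq:global}
  \KL(P_\sigma\|\mathrm{uniform})\le\ln3
  \qquad\text{and}\qquad
  \KL(P_{X\mid\sigma}\|\mu)\le\kappa+2 .
\end{equation}

\paragraph{Repair Trees.}
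For $v\in U_i$ with $i<L$, let $\Up(v)$ be the set of the $d$ butterfly pairs between $v$ and $U_{i+1}$.
For $v\in U_L$, let $\Up(v)=\emptyset$.
For $v\in U_i$ with $i\ge1$, let $\Down(v)$ be the set of butterfly pairs between $v$ and $V_{i-1}$.
All of them lead to $U_{i-1}$.
For $v\in U_0$, let $\Down(v)$ be the set of probe pairs at $v$.

Let $T(v)$ consist of $v$ and all nodes that can be reached from $v$ by repeatedly following pairs in $\Up(\cdot)$, and let $E(v)=\bigcup_{w\in T(v)}\Up(w)$.
Both endpoints of every pair in $E(v)$ lie in $T(v)$.
A step into level $j$ changes only position $j$ of the address.
This has two consequences.
\begin{enumerate}
\item[(T1)] If two distinct pairs of $\Up(v)$ lead to $w$ and $w'$, then $T(w)\cap T(w')=\emptyset$.
\item[(T2)] If $\{u,u'\}$ is a probe pair, then $T(u)\cap T(u')\subseteq U_L$.
\end{enumerate}

Consider a configuration, a node $v\in U_i$, a pair $e\in\Down(v)$, and a bit $b$.
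Let $W_{v,e}(b)$ be the number of assignments of bits to $E(v)$ that make $\pi$ consistent at all nodes of $T(v)\setminus U_L$, when $X_e$ is set to $b$ and the rest of $X$ is unchanged.
The current assignment shows that $W_{v,e}(X_e)\ge1$.
We define
\[
  \rho_{v,e}=\frac{W_{v,e}(1-X_e)}{W_{v,e}(X_e)}
  \qquad\text{and}\qquad
  \xi_{v,e}=(1-\rho_{v,e})_+^2 .
\]
The number $\xi_{v,e}$ measures how strongly the tree above $v$ resists flipping $e$.
Let $\eta_i$ be the average of $\E_P\,\xi_{v,e}$ over all $v\in U_i$ and $e\in\Down(v)$.
For $v\in U_L$ we have $W_{v,e}(0)=W_{v,e}(1)=1$, so $\eta_L=0$.

\subsection{Analysis}

The analysis has two parts.
We first show that the resistance grows by only a constant factor per level, apart from a small additive term.
Then we show that a small resistance at level $0$ makes it easy to insert errors.

\begin{lemma}\label{lem:level}
For $0\le i<L$, we have $\eta_i\le900\,(\eta_{i+1}+4t/d)$.
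\end{lemma}

\begin{proof}
Fix $v\in U_i$.
We bring $v$ into the setting of Section~\ref{sec:local}.

\emph{Ports and names.}
Number the random pairs at $v$ by ports $1,\dots,D$.
The ports $1,\dots,d$ are the pairs $f_j=\{v,w_j\}$ of $\Up(v)$, the ports $d+1,\dots,q$ are the other pairs that lead to $V_{i+1}$, and the remaining ports are the pairs of $\Down(v)$.
Note that $D\le3|\Down(v)|$.
Let $y$ be the restriction of $X$ to the ports, and let the reference distribution $Q$ give $y$ the distribution it has under $\mu$.

Let $A$ be the set of identifiers at the far ends of the ports, and let $\tau(j)$ be the rank in $A$ of the identifier at port $j$.
Let $J$ consist of $\sigma(v)$, the set $A$, and the set of identifiers joined to $v$ by fixed edges.
If $\sigma$ is uniform, then $\tau$ is uniform and independent of $J$.
The input of $v$ is determined by $J$ and $x$.
Hence there is a set $R\subseteq\{0,1\}^D$, depending only on $(J,\pi_v)$, such that $\pi$ is consistent at $v$ if and only if $x\in R$.

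\emph{Flags.}
Given $(\sigma,\pi,X)$, we choose the flags independently with
\[
  P(s_j=1\mid\sigma,\pi,X)=\tfrac12\min\{1,\rho_{w_j,f_j}\}.
\]
Let $\cG$ consist of $\sigma$, $\pi$, and the bits of $X$ outside $E(v)$.
The pairs of $E(v)$ affect neither the weight nor the errors of a configuration.
Given $\cG$, their bits are therefore uniform among the assignments that make $\pi$ consistent on $T(v)\setminus U_L$.

By (T1), the only pairs of $E(v)$ that touch $T(w_j)$ are $f_j$ and the pairs of $E(w_j)$.
Thus the function $W_j=W_{w_j,f_j}$ is determined by $\cG$, and the number of consistent assignments with given values $y_1,\dots,y_d$ is $\mathbf 1[x\in R]\prod_jW_j(y_j)$.
Define
\[
  g_j(b,1)=\tfrac12\min\{W_j(0),W_j(1)\},\qquad
  g_j(b,0)=W_j(b)-g_j(b,1),\qquad
  g(y,s)=\prod_{j=1}^dg_j(y_j,s_j).
\]
Given $(\sigma,\pi,X)$, the flag of port $j$ takes the value $s_j$ with probability $g_j(y_j,s_j)/W_j(y_j)$.
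For any $e\in\Down(v)$, we obtain
\begin{equation}\label{eq:gibbs}
  P(y_1,\dots,y_d,s\mid\cG)=\frac{\mathbf 1[x\in R]\;g(y,s)}{W_{v,e}(X_e)} .
\end{equation}
The factor $g(y,s)$ does not depend on the bits of the flagged ports.
Given $\cG$, $s$, and the bits of $x$ outside $F_{d+1}$, the vector $x$ is thus uniform in $R[x,F_{d+1}]$.
This set depends on $\cG$ only through $J$, $\pi_v$, $\tau$, and the bits of $x$ outside $F_{d+1}$.
Consequently, the distribution of $(y,\tau,s)$ given $(J,\pi_v)$ satisfies the hypothesis of Lemma~\ref{lem:local}.

\emph{Flipping a pair.}
Let $e\in\Down(v)$, and let $\hat e$ be the name of its port.
As $e$ touches none of the sets $T(w_j)$, flipping it does not change the functions $W_j$.
Hence
\[
  W_{v,e}(1-X_e)=\sum_{y_1,\dots,y_d,\,s}\mathbf 1[x\oplus\hat e\in R]\;g(y,s).
\]
Fix $j\in[d]$, and group the terms according to $s$ and the bits of $x$ outside $F_j$.
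Within a group, $g$ is constant.
The group contributes $g\cdot|R[x\oplus\hat e,F_j]|$ to the sum, and by~\eqref{eq:gibbs} it has probability $g\cdot|R[x,F_j]|/W_{v,e}(X_e)$.
Omitting the groups of probability zero, we get $\rho_{v,e}\ge\E_P[r(x,F_j,\hat e)\mid\cG]$.
The function $r\mapsto(1-r)_+^2$ is convex and nonincreasing, so
\[
  \E_P\,\xi_{v,e}\le\E_P\,\varphi(x,F_j,\hat e).
\]
Let $K_v$ be the expected divergence from $Q$ of the distribution of $(y,\tau,s)$ given $(J,\pi_v)$.
We average over $j$ and $e$ and apply Lemma~\ref{lem:local} for each value of $(J,\pi_v)$.
Since $D\le3|\Down(v)|$, this gives
\begin{equation}\label{eq:node}
  \frac1{|\Down(v)|}\sum_{e\in\Down(v)}\E_P\,\xi_{v,e}\le\frac{900\,(K_v+1)}d .
\end{equation}

\emph{Bounding the divergence.}
By Lemma~\ref{lem:info}(e), dropping the conditioning on $\pi_v$ decreases $K_v$ by at most $\E_P|\pi_v|$.
To the remaining divergence we apply the chain rule in the order $\tau$, $y$, $s$.
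By~\eqref{eq:global} and data processing, $\tau$ contributes at most $\ln3\le2$.
By convexity, the contribution of $y$ can only grow if we condition on all of $\sigma$, and that of $s$ can only grow if we condition on $(\sigma,\pi,X)$.
By Lemma~\ref{lem:info}(c), the flag $s_j$ then contributes at most $\xi_{w_j,f_j}$.
Altogether,
\[
  K_v\le\E_P|\pi_v|+2+\E_P\,\KL(P_{y\mid\sigma}\|Q_y)+\sum_{j=1}^d\E_P\,\xi_{w_j,f_j}.
\]

Now average over $v\in U_i$.
The first term averages to at most $t$, by the bound on the load.
Every random pair touches at most two nodes.
By Lemma~\ref{lem:info}(d) and~\eqref{eq:global}, the third term therefore averages to at most $2(\kappa+2)/|U_i|\le2t+4$.
The sets $\Up(v)$ with $v\in U_i$ and the sets $\Down(w)$ with $w\in U_{i+1}$ partition the same set of pairs, so the last term averages to $d\eta_{i+1}$.
The average of $K_v+1$ is thus at most $d\eta_{i+1}+3t+7\le d\eta_{i+1}+4t$, and~\eqref{eq:node} implies the lemma.
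\end{proof}

\begin{lemma}\label{lem:insert}
For every good $\sigma$ and $k=k(\sigma)$,
\[
  (k+1)\,\frac{\omega_{k+1}}{\omega_k}\ \ge\ p\cdot\E_P\Bigl[\sum_{e=\{u,u'\}\in Z,\ X_e=0}\rho_{u,e}\,\rho_{u',e}\Bigm|\sigma\Bigr].
\]
\end{lemma}

\begin{proof}
Fix a probe pair $e=\{u,u'\}$.
Group the configurations with $e\in Z$ according to $\pi$ and the bits of $X$ outside $\{e\}\cup E(u)\cup E(u')$, and consider a group with exactly $k$ errors other than $e$.
By (T2), the sets $E(u)$ and $E(u')$ are disjoint, and no node outside $U_L$ touches both of them.
The configurations of the group with $X_e=b$ therefore have total weight
\[
  \gamma\cdot p^b(1-p)^{1-b}\,W_{u,e}(b)\,W_{u',e}(b),
\]
where $\gamma$ does not depend on $b$.
If the group contains configurations with $X_e=0$, then those with $X_e=1$ weigh at least $p\,\rho_{u,e}\rho_{u',e}$ times as much in total.
We sum over all groups and all $e$.
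Every configuration with $k+1$ errors is counted at most $k+1$ times, and dividing by $\omega_k$ yields the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Lemma~\ref{lem:level}, $\eta_L=0$, and~\eqref{eq:assume} imply
\[
  \eta_0\le8\cdot900^L\,t/d\le\alpha/32 .
\]
For every probe pair $e=\{u,u'\}$ we have $\rho_{u,e}\rho_{u',e}\ge\frac14-\xi_{u,e}-\xi_{u',e}$.
Indeed, either both factors are at least $1/2$, or the right side is negative.
The expected sum of $\xi_{u,e}+\xi_{u',e}$ over all probe pairs is $2H\eta_0$.

By the choice of $k(\sigma)$ and by~\eqref{eq:k}, the left side in Lemma~\ref{lem:insert} is less than $2(\kappa+3)$.
Moreover, $Z$ contains at least $\alpha H-\kappa-2$ non-edges, which is at least $\alpha H/2$ by~\eqref{eq:kappa} and $H\ge Nq/4$.
Averaging Lemma~\ref{lem:insert} over $\sigma$, we conclude that
\[
  2(\kappa+3)\ \ge\ p\Bigl(\frac{\alpha H}8-2H\eta_0\Bigr)\ \ge\ \frac{p\,\alpha H}{16}\ \ge\ \frac{\alpha^2N}{64}.
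\]
This contradicts~\eqref{eq:kappa}.
\end{proof}

\section{Graph Problems}

We now prove Theorem~\ref{thm:main} by choosing a frame for each problem.
In each case, \emph{every} graph $G(\sigma,X)$ belongs to the required class.
We also show that, with probability at least $14/15$ over $X$, every correct output yields a set $Z$ that satisfies~\eqref{eq:cert}.
Since $2/3-1/15=3/5$, any algorithm for the problem then solves the Certification Problem.

As every execution has cost at least $n$, we may assume $\Delta\ge C$, where $C$ is a sufficiently large constant.
For BFS and MIS we use
\[
  \lambda=1,\qquad\alpha=1/500,\qquad q=2\lfloor\Delta/6\rfloor,
\]
and let $N$ be the largest multiple of $q^L$ with $7(L+1)N\le n$.
From $n\ge C\Delta^L\ge C3^Lq^L$ we get $N\ge n/(14(L+1))$.
With these parameters, Theorem~\ref{thm:core} gives the bound of Theorem~\ref{thm:main}.
Call a node of $V_0$ \emph{touched} if one of its probe pairs is an edge.
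The expected number of touched nodes is at most $\alpha N$, so with probability at least $29/30$ there are at most $0.06N$ of them.

For MIS and maximal matching, we need the following observation.

\begin{lemma}\label{lem:convex}
If $q\ge2/\beta$, then every set of at least $\beta|V_0|$ nodes of $V_0$ contains at least $\beta^2H/2$ probe pairs.
\end{lemma}

\begin{proof}
The probe pairs form disjoint cliques of size $q$.
By convexity, the fraction of them inside the set is at least $\beta q(\beta q-1)/(q(q-1))\ge\beta^2/2$.
\end{proof}

\subsection{Breadth-First Search Trees}\label{sec:bfs}

Let $V_0^-$ be the set of nodes of $V_0$ with $z_L\le q/2$, and let $V_0^+=V_0\setminus V_0^-$.
We add a complete binary tree of auxiliary nodes with depth $h=\lceil\log_2((L+1)N)\rceil$, whose root is the source.
Each butterfly node is assigned its own leaf.
It is joined to this leaf by a fixed edge if it belongs to $V_0^-$, and by a path of three fixed edges otherwise.
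This uses at most $7(L+1)N$ nodes.
The remaining nodes form a balanced binary tree that is attached to the source.
The resulting graph is connected, has diameter $O(\log n)$, and has maximum degree at most $2q+1\le\Delta$.

The nodes of $V_0^-$ are at distance $h+1$ from the source.
Any other butterfly node is at distance $h+2$ if it has a neighbor in $V_0^-$, and at distance $h+3$ otherwise.
Let $Z$ be the set of probe pairs between $V_0^-$ and those nodes of $V_0^+$ that have depth $h+3$ in the output tree.
If the outputs do not form a tree, let $Z=\emptyset$.

For a correct output, $Z$ contains no edge, and every untouched node of $V_0^+$ contributes $q/2$ pairs to it.
If at most $0.06N$ nodes are touched, then $|Z|\ge0.44N\cdot q/2\ge\alpha H$.
This proves Theorem~\ref{thm:main} for BFS.

\subsection{Maximal Independent Set}\label{sec:mis}

We force many nodes of $V_0$ into every MIS.
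A \emph{block} is a set of $q$ nodes of $V_1$ whose addresses agree outside position $1$.
Its butterfly pairs lead to $q$ nodes of $V_0$, and these sets of $q$ nodes partition $V_0$.
We turn each block into a clique of fixed edges.

To make the graph connected, we join each butterfly node to its own auxiliary \emph{partner}.
The partners of each level are grouped into cliques of size $q$.
Finally, we add the edges of a binary tree on all auxiliary nodes.
The maximum degree is at most $3q\le\Delta$.

Call a block \emph{bad} if one of its nodes has more than $2q/3$ neighbors in $V_0$.
By Hoeffding's inequality, a block is bad with probability at most $q\exp(-q/18)\le1/1000$.
By Markov's inequality, with probability at least $14/15$ at most $3\%$ of the blocks are bad and at most $0.06N$ nodes are touched.

Assume that this is the case, and let $I$ be any MIS.
As $I$ contains at most one node of each block, at least $0.97N/3$ nodes of $V_0$ have no neighbor in $I\cap V_1$.
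At most $N/q\le0.01N$ nodes of $V_0$ have their partner in $I$.
After discarding these and the touched nodes, at least $N/4$ nodes of $V_0$ remain.
They have no neighbor in $I$ at all, and so they belong to $I$.

Let $Z$ be the set of probe pairs inside the output set.
For a correct output, $Z$ contains no edge, and $|Z|\ge H/32\ge\alpha H$ by Lemma~\ref{lem:convex}.
This proves Theorem~\ref{thm:main} for MIS.

\subsection{Maximal Matching}\label{sec:matching}

We prove the bound for degrees in $[(1-\delta)\Delta,\Delta]$; the case $\delta=1$ is the general statement.
We may assume $\delta^7\Delta\ge C$.
Set
\[
  \lambda=\lceil10/\delta\rceil,\qquad
  \alpha=\frac1{2\lambda^2},\qquad
  q=\Bigl\lfloor\frac{\Delta}{\lambda^2}\Bigr\rfloor,\qquad
  \ell=\Bigl\lfloor\frac{\Delta-1}{\lambda}\Bigr\rfloor,
\]
and let $N$ be the largest multiple of $q^L$ with $(2\lambda+L)N\le n/2$.
Then $q\ge2\lambda$, and $n\ge C\Delta^L$ gives $N\ge n/(12\lambda L)\ge\ell$.
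Every node lies in at most $(\lambda+1)q\le\delta\Delta/8$ random pairs.

Take a connected $\ell$-regular bipartite graph with $N$ nodes on each side.
Replace each left node by the $\lambda$ nodes of $V_0$ with one address, each right node by $\lambda-3$ auxiliary nodes, and each edge by a complete bipartite graph of fixed edges.
Let $Y$ be the set of these auxiliary nodes.
The nodes of $Y$ have degree $\lambda\ell\in[\Delta-\lambda,\Delta-1]$.
The degrees in $V_0$ lie between $(\lambda-3)\ell\ge(1-\delta)\Delta$ and $(\lambda-3)\ell+2q\le\Delta$.

Arrange the at least $n/2$ nodes outside $V_0\cup Y$ on a cycle.
Join any two of them at cyclic distance at most $\lfloor(1-\delta/4)\Delta/2\rfloor$ by a fixed edge, unless they form a random pair.
The degrees of these nodes lie between $(1-3\delta/8)\Delta-2$ and $(1-\delta/8)\Delta$.
Consecutive nodes on the cycle have a common neighbor via fixed edges, so this part of the graph is connected.
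Finally, we join one of its nodes to a node of $Y$.
The graph is now connected, and all its degrees lie in $[(1-\delta)\Delta,\Delta]$.

The expected number of probe pairs that are edges is $pH\le N/(4\lambda)$.
With probability at least $19/20$, there are at most $N/2$ of them.
In that case, any matching matches at most $(\lambda-3)N$ nodes of $V_0$ to $Y$, at most $N$ to $V_1$, and at most $N$ within $V_0$.
So at least $N=|V_0|/\lambda$ nodes of $V_0$ remain unmatched.

Let $Z$ be the set of probe pairs between unmatched nodes.
If the matching is maximal, $Z$ contains no edge, and $|Z|\ge\alpha H$ by Lemma~\ref{lem:convex}.
By Theorem~\ref{thm:core}, the expected cost is at least
\[
  10^{-9L}\cdot\frac1{4\lambda^4}\cdot\frac n{12\lambda L}\cdot\frac{\Delta^{L/(L+1)}}{2\lambda^2}
  \ \ge\ C^{-L}\,\delta^7\,n\,\Delta^{L/(L+1)} .
\]
This completes the proof of Theorem~\ref{thm:main}.

\subsection{Rounds and Messages}

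\begin{proof}[Proof of Corollary~\ref{cor:main}]
We may assume $T\le n$.
The expected costs of the two algorithms are then $O(n(T+1)\log^2n)$ and $O((M+n)\log n)$.

For (a), apply Theorem~\ref{thm:main} with $L=\lfloor1/\varepsilon\rfloor$ and degree bound $\lfloor\Delta/C\rfloor$.
The cost is $\Omega(n\Delta^{1-1/(L+1)})$.
Since $1/(L+1)<\varepsilon$, the difference between the exponents absorbs the logarithmic factors.

For (b), apply the theorem with
\[
  L=\min\Bigl\{\Bigl\lfloor\frac{\log(n/C)}{\log\Delta}\Bigr\rfloor,\ \bigl\lceil\sqrt{\log\Delta}\,\bigr\rceil\Bigr\}.
\]
Then $L$ tends to infinity, and both $C^L$ and $\log n$ are $\Delta^{o(1)}$.
\end{proof}

\section{Conclusion}

On graphs of superpolylogarithmic degree $\Delta=n^{o(1)}$, informing every neighbor is optimal in the worst case for MIS, maximal matching, and BFS, up to a factor $\Delta^{o(1)}$.
Shared randomness, known identifiers, and all-to-all communication do not change this within polynomially many rounds.
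This separates the three problems from minimum spanning trees.
It also shows that the $\widetilde O(\sqrt\Delta)$-round matching algorithm of~\cite{LLU26} cannot be extended to all graphs whose degrees differ by a small constant fraction.

Several questions remain open.
Our repair trees must fit into the graph, which is why we need $n\ge C\Delta^L$.
We do not know whether $n\Delta^{1-o(1)}$ bits are necessary if $\Delta$ is a fixed power of $n$.
It would also be interesting to remove the constant factor that we lose on each level.
Finally, our MIS instances rely on large independent sets being unavoidable, and the argument does not determine the complexity of MIS on regular graphs.

\end{document}
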